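# A SHORT CONVERGENCE PROOF FOR NESTED STOCHASTIC APPROXIMATION OF ECONOMIC CAPITAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Barrera, Crépey, Diallo, Fort, Gobet, and Stazhynski [2] on the convergence of recursive value-at-risk and expected shortfall estimates driven by nested Monte Carlo samples. We measure the simulation error on the Rockafellar–Uryasev objective, which is Lipschitz in the loss, instead of on its discontinuous derivative. One series lemma and one pathwise monotone sequence then give the convergence of both estimates. No general theorem on stochastic approximation is needed. The proof also removes the density assumption and one of the two conditions on the inner sample sizes, and it improves the $L^p$ convergence of the value-at-risk estimate from $p<2$ to $p=2$.

**Résumé.** Nous donnons une preuve courte du théorème de [2] sur la convergence des estimateurs récursifs de la value-at-risk et de l'expected shortfall par Monte Carlo imbriqué. L'erreur de simulation est mesurée sur l'objectif de Rockafellar–Uryasev plutôt que sur sa dérivée. L'hypothèse de densité et l'une des deux conditions sur les tailles d'échantillon deviennent superflues, et l'estimateur de la value-at-risk converge dans $L^2$.

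## Introduction

The economic capital of a bank or an insurer is a risk measure of its one-year loss. This loss contains the future value of the firm's liabilities, a conditional expectation that must usually be simulated itself. A recursive estimator of the value-at-risk (VaR) and expected shortfall (ES) therefore receives only approximate samples of the loss.

For exact samples, the stochastic approximation (SA) scheme and its convergence are due to Bardou, Frikha, and Pagès [1]; see also Bercu, Costa, and Gadat [3]. The main convergence theorem of Barrera et al. [2, Theorem 2.2] extends this to nested samples of increasing size. Its difficulty is that the VaR update contains an indicator function, which can react strongly to a small error in the loss. In [2], the resulting bias is bounded using a density assumption and Burkholder's inequality. The bound is fed into a general SA theorem based on the Robbins–Siegmund lemma [11], and the ES is then analyzed separately.

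We show that this bias need not be estimated. Convexity eliminates the indicator *at the simulated loss*, before any expectation is taken. What remains is Lipschitz in the loss, so replacing the simulated loss by the exact one costs only a multiple of their difference. What remains is also the very quantity that the ES recursion averages, so the same computation handles the ES.

The inequality behind this is classical. It underlies Ermoliev's stochastic quasigradient methods [8], which allow additive errors in the subgradient inequality, and Zinkevich's analysis of online gradient descent [14]. Applying it pathwise and centering afterwards is the online-to-batch idea of Cesa-Bianchi, Conconi, and Gentile [4]. Our contribution is to use this order of operations to bypass the bias analysis of the nested scheme.

Section 1 describes the algorithms. Section 2 states the theorem, whose complete proof is Appendix A. Section 3 derives consequences for the regression scheme of [2]. Section 4 compares the argument with earlier ones.

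**Remark 0.1.** The proof of the theorem uses three textbook facts [13, Chapters 12–13]:

- A martingale bounded in $L^2$ converges a.s. and in $L^2$.
- An a.s. convergent sequence of integrable variables converges in $L^1$ if and only if it is uniformly integrable.
- (Kronecker) If $0<S_n\uparrow\infty$ and $\sum_k y_k$ converges, then $S_n^{-1}\sum_{k\le n}S_ky_k\to0$.

## 1. Economic Capital and Its Stochastic Algorithms

As in [2], the initial state $Z_0=z$ is fixed. We write $\mathbb P$ and $\mathbb E$ for the corresponding probability and expectation. The loss, assumed integrable, is

$$L=\phi+\beta\,\Psi(Z_1)-\Psi',\qquad \Psi(Z_1):=\mathbb E[\psi\mid Z_1],\qquad \Psi':=\mathbb E[\psi'].$$

Here $Z_1$ is a vector of risk factors, $\phi,\beta,\psi,\psi'$ are real random variables, and $|\beta|\le c_\beta$ for a constant $c_\beta$.

### 1.1. The Objective and the Recursion

Fix $\alpha\in(0,1)$, put $c:=1/(1-\alpha)$, and define

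$$G(\xi,x):=\xi+c\,(x-\xi)^+,\qquad H(\xi,x):=1-c\,\mathbf 1_{x>\xi},\qquad V(\xi):=\mathbb E[G(\xi,L)].$$

Then $|H|\le c$ and, for all real $a,\xi,x,y$,

$$|G(\xi,x)-G(\xi,y)|\le c\,|x-y|,\tag{1.1}$$

$$(a-\xi)H(\xi,x)\le G(a,x)-G(\xi,x).\tag{1.2}$$

Indeed, $G(\xi,x)+(a-\xi)H(\xi,x)=a+c\,(x-a)\mathbf 1_{x>\xi}\le G(a,x)$.

The function $V$ is the objective of Rockafellar and Uryasev [12]. It is finite and convex, hence continuous. By dominated convergence, its left and right derivatives are $c\,(\mathbb P(L<\xi)-\alpha)$ and $c\,(\mathbb P(L\le\xi)-\alpha)$. Its minimizers therefore form the nonempty compact interval

$$\Xi:=\{\xi:\ \mathbb P(L<\xi)\le\alpha\le\mathbb P(L\le\xi)\}$$

of values-at-risk at level $\alpha$. The expected shortfall is $\chi_\star:=\min V$. If $L$ has no atoms, the conditions $\xi\in\Xi$ and $\chi=\chi_\star$ are equivalent to

$$\mathbb P(L>\xi)=1-\alpha,\qquad \chi=\xi+c\,\mathbb E[(L-\xi)^+],\tag{1.3}$$

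which is the target system [2, (1.6)].

Given $\xi_0,\chi_0\in\mathbb R$, steps $\gamma_k$, and simulated losses $L_k$, the SA recursion is

$$\xi_k=\xi_{k-1}-\gamma_kH(\xi_{k-1},L_k),\qquad \chi_k=(1-\gamma_k)\chi_{k-1}+\gamma_kG(\xi_{k-1},L_k).\tag{1.4}$$

Algorithms 1 and 2 of [2] differ in how they produce $L_k$. Both use i.i.d. copies $(\phi^k,\beta^k,Z_1^k)$ of $(\phi,\beta,Z_1)$ and i.i.d. copies $\psi'_m$ of $\psi'$.

### 1.2. Liabilities Estimated by Nested Monte Carlo

**Algorithm 1.** Choose positive integers $M_k,M'_k$. At iteration $k$, draw $(\phi^k,\beta^k,Z_1^k)$. Given $Z_1^k$, draw i.i.d. variables $\psi_{1,k},\dots,\psi_{M_k,k}$ from the law of $\psi$ given $Z_1=Z_1^k$. Apply (1.4) with

$$L_k:=\phi^k+\frac{\beta^k}{M_k}\sum_{m=1}^{M_k}\psi_{m,k}-\frac1{M'_k}\sum_{m=1}^{M'_k}\psi'_m.$$

The blocks $(\phi^k,\beta^k,Z_1^k,(\psi_{m,k})_m)$ are independent of one another and of the sequence $(\psi'_m)$. That sequence is shared by all iterations, so the $L_k$ are dependent in general. We let $\mathcal F_k$ be the $\sigma$-field generated by all the $\psi'_m$ and the first $k$ blocks.

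### 1.3. Liabilities Estimated by Regression

**Algorithm 2.** From a training sample $\mathcal D$, compute a predictor $\widehat\Psi$ of $\Psi$, jointly measurable in $\mathcal D$ and its argument, with $|\widehat\Psi|\le B$. Draw $\psi'_1,\dots,\psi'_{M'}$. With the $(\phi^k,\beta^k,Z_1^k)$ independent of these data, apply (1.4) with

$$L_k:=\phi^k+\beta^k\widehat\Psi(Z_1^k)-\frac1{M'}\sum_{m=1}^{M'}\psi'_m.$$

## 2. Convergence Analysis of Algorithm 1 (Nested Monte Carlo)

### 2.1. Assumptions

**C1.** *The steps $\gamma_k\in(0,1)$ are deterministic, with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.*

**C2.** $\mathbb E[L^2]<\infty$.

**C3.** *The variances $\sigma^2:=\mathbb E[(\psi-\Psi(Z_1))^2]$ and $\sigma'^2:=\mathbb E[(\psi'-\Psi')^2]$ are finite, and*

$$\sum_k\gamma_k\,(M_k\wedge M'_k)^{-1/2}<\infty.$$

These conditions follow from the hypotheses H3–H5 of [2, Theorem 2.2]:

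- H3 is C2 together with a bounded density for $L$.
- H4 requires moments of some order $p_\star\ge2$ for $\psi-\Psi(Z_1)$ and $\psi'-\Psi'$. Hence $\sigma$ and $\sigma'$ are finite.
- H5 requires $\gamma_k\in(0,1)$, $\sum_k\gamma_k=\infty$, and $\sum_k\gamma_k^{1+\kappa}<\infty$ for some $\kappa\in(0,1]$, which gives C1. It also requires the series in C3 to converge, and

$$\sum_k\gamma_k^{1-\kappa}(M_k\wedge M'_k)^{-p_\star/(1+p_\star)}<\infty.\tag{2.1}$$

We use neither the density nor (2.1). For example, let $\gamma_k\asymp k^{-b}$ with $1/2<b<1$, and $M_k\wedge M'_k\asymp k^\mu$. The series in C3 converges when $\mu>2(1-b)$, whereas H5 needs $\mu>2(1-b)(1+1/p_\star)$.

### 2.2. Almost-sure and Mean Square Convergence

All the sampling error, inner and outer, is handled by the following lemma, proved in Appendix A.1.

**Lemma 2.1.** *Assume C1–C3. For every real $(\mathcal F_k)$-adapted sequence $(u_k)_{k\ge0}$, the sums*

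$$N_n(u):=\sum_{k=1}^n\gamma_k\big(G(u_{k-1},L_k)-V(u_{k-1})\big)$$

*converge a.s. and in $L^1$.*

Combining it with (1.2) gives the theorem, as shown in Appendix A.2.

**Theorem 2.2.** *Assume C1–C3, and let $(\xi_k,\chi_k)$ be produced by Algorithm 1. There is a random variable $\xi_\infty$ with values in the compact interval $\Xi$ such that*

$$(\xi_k,\chi_k)\to(\xi_\infty,\chi_\star)\quad\text{a.s.},\qquad \mathbb E\big[|\xi_k-\xi_\infty|^p\big]\to0\quad\text{for all }p\in(0,2].$$

Under the hypotheses of [2], $L$ has no atoms, so the limit solves (1.3). Thus Theorem 2.2 contains all of [2, Theorem 2.2], including the case of a nonunique VaR.

**Remark 2.3.** If $\psi=\psi'=0$, the $L_k$ are i.i.d. copies of $L$ whatever the inner sample sizes, and C3 holds with $M_k=M'_k=k^4$. For exact samples, the conclusion therefore holds under C1 and C2 alone. This contains [2, Theorem 1.2].

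## 3. Convergence Analysis of Algorithm 2 (Regression)

This section is an application of Theorem 2.2 and plays no role in its proof. Set

$$d^2:=\int|\widehat\Psi-\Psi|^2\,\mathrm d\mathbb P_{Z_1},\qquad e:=\frac1{M'}\sum_{m=1}^{M'}\psi'_m-\Psi',\qquad v:=\mathbb E[e^2]=\frac{\sigma'^2}{M'}.$$

The error $d$ is a function of $\mathcal D$. The next condition is used only for the VaR bound.

**C4.** *The c.d.f. $F$ of $L$ has a density $f\le C_f$. There are $\xi_\star\in\Xi$ and constants $\zeta,\Lambda>0$ such that $(C_f+1)(c_\beta d)^{2/3}\le\zeta$ a.s. and*

$$|F(x)-\alpha|\le\zeta\quad\Longrightarrow\quad|x-\xi_\star|\le\Lambda\,|F(x)-\alpha|.$$

Suppose that $I:=[\alpha-\zeta,\alpha+\zeta]\subset(0,1)$ and that $f$ is continuous and positive on the preimage $F^{-1}(I)$. The mean value theorem then gives the implication with $\Lambda=\sup_I1/(f\circ F^{-1})$.

**Corollary 3.1.** *Assume C1 and $\mathbb E[\phi^2+\psi'^2]<\infty$. The output of Algorithm 2 converges a.s. to a pair $(\xi_\infty,\chi_\infty)$, and*

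$$\mathbb E|\chi_\infty-\chi_\star|\le c\,\big(c_\beta\,\mathbb E[d^2]^{1/2}+v^{1/2}\big).\tag{3.1}$$

*If C4 also holds, then*

$$\mathbb E|\xi_\infty-\xi_\star|\le\Lambda(C_f+1)\big(c_\beta^2\,\mathbb E[d^2]\big)^{1/3}+v^{1/2}.\tag{3.2}$$

*Proof.* Work conditionally on $(\mathcal D,e)$. The $L_k$ are then i.i.d. copies of $\widehat L-e$, where $\widehat L:=\phi+\beta\widehat\Psi(Z_1)-\Psi'$ is square integrable and $\|\widehat L-L\|_2\le c_\beta d$. By Remark 2.3, the iterates converge, $\xi_\infty+e$ is an $\alpha$-quantile of $\widehat L$, and $\chi_\infty=\min_\xi\mathbb E[G(\xi,\widehat L-e)]$. Hence (1.1) gives

$$|\chi_\infty-\chi_\star|\le c\,(c_\beta d+|e|).$$

Now assume C4 and put $\delta:=(c_\beta d)^{2/3}$. Markov's inequality gives $\mathbb P(|\widehat L-L|>\delta)\le\delta$. Every $\alpha$-quantile $q$ of $\widehat L$ therefore satisfies

$$F(q-\delta)-\delta\le\mathbb P(\widehat L<q)\le\alpha\le\mathbb P(\widehat L\le q)\le F(q+\delta)+\delta.$$

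Thus $|F(q)-\alpha|\le(C_f+1)\delta\le\zeta$, and so

$$|\xi_\infty-\xi_\star|\le\Lambda(C_f+1)\delta+|e|.$$

Integrate both bounds over $(\mathcal D,e)$ and apply Jensen's inequality. ∎

**Remark 3.2.** In [2], $\widehat\Psi$ is the least squares fit of $\psi^B:=(-B)\vee\psi\wedge B$ on $M$ i.i.d. observations, truncated to $[-B,B]$. The fit is over a pointwise measurable class $\widehat{\mathcal H}$ of finite Vapnik–Chervonenkis dimension $\mathrm{VC}\ge1$. With $\Psi^B(Z_1):=\mathbb E[\psi^B\mid Z_1]$, the estimate [9, Theorem 11.5], which [2] also quotes, states that

$$\mathbb E\int|\widehat\Psi-\Psi^B|^2\,\mathrm d\mathbb P_{Z_1}\le\eta:=CB^2\,\mathrm{VC}\,\frac{1+\ln M}{M}+2\inf_{h\in\widehat{\mathcal H}}\int|h-\Psi^B|^2\,\mathrm d\mathbb P_{Z_1}$$

for a universal constant $C$. Hence $\mathbb E[d^2]\le\mathcal E:=2\eta+2\,\mathbb E[((|\psi|-B)^+)^2]$.

Taking $x$ near $\xi_\star$ in C4 shows that $\Lambda C_f\ge1$. For $v\le1$, the right side of (3.2) is therefore at most $\Lambda(2C_f+1)(c_\beta^2\mathcal E+v)^{1/3}$. Together with (3.1), this gives the bounds of [2, Theorem 3.3], read with the variance of $\psi'$ in place of that of $\psi$ and with the argument of $F^{-1}$ ranging around $\alpha$.

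## 4. Conclusion and Perspectives

The nested scheme converges because its objective is convex in the iterate and Lipschitz in the loss. The proof in [2] is the only earlier proof of its Theorem 2.2 that we know. The following parts of it are no longer needed:

- **The comparison of indicators** [2, Lemmas 2.1, A.4, A.5]. Our only estimate of the inner simulation error is the variance of a sample mean.
- **The general SA theorem** [2, Theorem A.3], with its two uses of the Robbins–Siegmund lemma, its separability argument, and its subsequence extraction. We use one reference quantile and the convergence of monotone real sequences.
- **The separate four-term analysis of the ES.** The series that governs $\chi_k$ is the sum of two series already known to converge from the VaR step.

Later work on biased samples addresses different schemes. Crépey, Frikha, and Louzi [6], and the same authors with Pagès [7], obtain rates with an inner sample size that is fixed along each run, under assumptions on the densities of the approximate losses. Costa, Gadat, and Huang [5] study mirror descent for portfolios with independent biased samples. They too estimate the bias of the indicator, and the square root of the Wasserstein error enters their conditions.

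Besides the ideas from [4, 8, 14] mentioned in the Introduction, we keep the coupling with exact losses from [2], and the martingale of objective values and the use of Kronecker's lemma from [1]. In those two papers the Lipschitz function $G$ enters the convergence proof only for the ES, while here it serves for the VaR as well. The sequence $W_n$ below is a pathwise analogue of the compensated process of [11]. The use of vanishing increments to obtain a single limit is standard; see for instance [10].

We have not revisited the central limit theorems [2, Theorems 2.4 and 2.5], which are separate results under different assumptions. It would be interesting to know whether the same approach relaxes their conditions on the inner sample sizes.

## A. Appendix: Proofs of the Results of Section 2

### A.1. Proof of Lemma 2.1

Let $X_k:=\phi^k+\beta^k\Psi(Z_1^k)-\Psi'$ be the exact loss in scenario $k$. It has the law of $L$, is $\mathcal F_k$-measurable, and is independent of $\mathcal F_{k-1}$. Write

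$$N_n(u)=\sum_{k=1}^n\gamma_k\big(G(u_{k-1},L_k)-G(u_{k-1},X_k)\big)+\sum_{k=1}^n\gamma_k\big(G(u_{k-1},X_k)-V(u_{k-1})\big).$$

The two sample means in $L_k$ have mean square errors $\sigma^2/M_k$ (condition on $Z_1^k$) and $\sigma'^2/M'_k$. Hence

$$\mathbb E|L_k-X_k|\le\frac{c_\beta\,\sigma}{\sqrt{M_k}}+\frac{\sigma'}{\sqrt{M'_k}},$$

and $\sum_k\gamma_k\mathbb E|L_k-X_k|<\infty$ by C3. By (1.1), the first sum converges absolutely, a.s. and in $L^1$.

By (1.1) again, $|G(u_{k-1},X_k)-V(u_{k-1})|\le c\,(|X_k|+\mathbb E|L|)$. Since $X_k$ is independent of $\mathcal F_{k-1}$, the second sum is a martingale. Its second moment is at most $4c^2\,\mathbb E[L^2]\sum_k\gamma_k^2<\infty$, so it converges a.s. and in $L^2$. ∎

### A.2. Proof of Theorem 2.2

**Step 1. A monotone sequence.** Fix $a\in\Xi$, so that $V(a)=\chi_\star$. Expanding the square and using (1.2) and $|H|\le c$, we get

$$(\xi_k-a)^2\le(\xi_{k-1}-a)^2+2\gamma_k\big(G(a,L_k)-G(\xi_{k-1},L_k)\big)+c^2\gamma_k^2.\tag{A.1}$$

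Let $N_n(a)$ and $N_n(\xi)$ be the sums of Lemma 2.1 for $u_k=a$ and $u_k=\xi_k$, and put

$$D_n:=\sum_{k=1}^n\gamma_k\big(V(\xi_{k-1})-\chi_\star\big),\qquad R_n:=2N_n(a)-2N_n(\xi)+c^2\sum_{k=1}^n\gamma_k^2.$$

The terms of $D_n$ are nonnegative, and $R_n$ converges a.s. and in $L^1$ by Lemma 2.1. The $k$-th increment of $N(a)-N(\xi)-D$ is $\gamma_k(G(a,L_k)-G(\xi_{k-1},L_k))$. So (A.1) says exactly that

$$W_n:=(\xi_n-a)^2+2D_n-R_n\quad\text{is nonincreasing.}\tag{A.2}$$

In Steps 2 and 3, fix an outcome for which $N_n(a)$ and $N_n(\xi)$ converge.

**Step 2. The value-at-risk.** Since $W_n\ge-R_n$ is bounded below, it converges, and hence so does $(\xi_n-a)^2+2D_n$. The nondecreasing sequence $D_n$ is then bounded, so it converges. Consequently $|\xi_n-a|$ has a finite limit.

If that limit is zero, then $\xi_n\to a$. If it is positive, the sign of $\xi_n-a$ is eventually constant, because $|\xi_n-\xi_{n-1}|\le c\gamma_n\to0$. In both cases $\xi_n$ has a finite limit $\xi_\infty$. As $V$ is continuous and $\sum_k\gamma_k=\infty$, the convergence of $D_n$ forces $V(\xi_\infty)=\chi_\star$. That is, $\xi_\infty\in\Xi$.

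**Step 3. The expected shortfall.** Let $y_k:=\gamma_k(G(\xi_{k-1},L_k)-\chi_\star)$. Then $\sum_{k\le n}y_k=N_n(\xi)+D_n$ converges. By C1, $S_n:=\prod_{k\le n}(1-\gamma_k)^{-1}$ increases to infinity, and (1.4) gives

$$S_n(\chi_n-\chi_\star)=\chi_0-\chi_\star+\sum_{k=1}^nS_ky_k.$$

Kronecker's lemma yields $\chi_n\to\chi_\star$.

**Step 4. Convergence in $L^p$.** By (A.2), $(\xi_n-a)^2\le(\xi_0-a)^2+R_n$. The right side converges in $L^1$, so the left side is uniformly integrable. Since $\xi_\infty$ is bounded, $(\xi_n-\xi_\infty)^2$ is uniformly integrable too. It tends to zero a.s., hence in $L^1$. This is the case $p=2$, and Jensen's inequality gives the case $0<p<2$. ∎

## References

[1] O. Bardou, N. Frikha, and G. Pagès. Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. *Monte Carlo Methods and Applications*, 15(3):173–210, 2009.

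[2] D. Barrera, S. Crépey, B. Diallo, G. Fort, E. Gobet, and U. Stazhynski. Stochastic approximation schemes for economic capital and risk margin computations. *ESAIM: Proceedings and Surveys*, 65:182–218, 2019.

[3] B. Bercu, M. Costa, and S. Gadat. Stochastic approximation algorithms for superquantiles estimation. arXiv:2007.14659, 2020.

[4] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9):2050–2057, 2004.

[5] M. Costa, S. Gadat, and L. Huang. CV@R penalized portfolio optimization with biased stochastic mirror descent. arXiv:2402.11999, 2024.

[6] S. Crépey, N. Frikha, and A. Louzi. A multilevel stochastic approximation algorithm for value-at-risk and expected shortfall estimation. *Finance and Stochastics*, 2025. arXiv:2304.01207.

[7] S. Crépey, N. Frikha, A. Louzi, and G. Pagès. Asymptotic error analysis of multilevel stochastic approximations for the value-at-risk and expected shortfall. *Electronic Journal of Probability*, 2024. arXiv:2311.15333.

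[8] Y. Ermoliev. Stochastic quasigradient methods. In Y. Ermoliev and R. Wets, editors, *Numerical Techniques for Stochastic Optimization*, pages 141–185. Springer, 1988.

[9] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[10] S. Laruelle and G. Pagès. Stochastic approximation with averaging innovation applied to finance. *Monte Carlo Methods and Applications*, 2012. arXiv:1007.3578.

[11] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[12] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–42, 2000.

[13] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[14] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, pages 928–936, 2003.
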